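\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\hS}{\hat{\Sigma}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Asymptotics of\\ Masked Self-Supervised Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked self-supervised regression predicts each coordinate of a data vector from the others and collects the resulting ridge estimators in one matrix. Wortsman, Gerace, Loureiro and Lu determined the generalization error of this matrix in the proportional regime, building on deterministic equivalents for one resolvent and for a product of two. We give a short proof of their theorem that assumes no result of random matrix theory. A single second-moment recursion compares the optimal value of the training problem with that of a population problem. The generalization error is a slope of this concave value, so it is trapped between two difference quotients. The proof needs only four moments and gives a rate. The same recursion also yields their theorems on the training error and on the spectrum of the predictor.
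\end{abstract}

\section{Introduction}

Masked self-supervised learning trains a model to fill in hidden parts of its input, so that the data supply their own labels. It is a standard way to pretrain transformers for text and images \citep{Devlin,He}.

Its linear prototype is self-supervised ridge regression (SSR). Given $n$ samples in $\RR^d$, one regresses each coordinate on the remaining ones and uses the $d$ solutions as the columns of a matrix $\hat A$. The main theorem of \citet{WGLL} describes the generalization error of $\hat A$ when $n$ is proportional to $d$. Asymptotically, it is the error of a population predictor with a larger penalty, divided by $1-\df_2/n$, where $\df_2$ counts effective degrees of freedom.

Their proof writes the error as a trace containing two resolvents and a random diagonal matrix. The diagonal matrix is made deterministic using the anisotropic Marchenko--Pastur law \citep[Theorem 2.6]{CL}, a bound on the norm of the sample covariance \citep{Vershynin} and a union bound. The trace is then evaluated by a deterministic equivalent for two resolvents \citep[Proposition 1]{Bach}. Most of the work lies inside these quoted results, which suggests two questions. \emph{How much of this theory does the formula need? Where does the factor $1-\df_2/n$ come from?}

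We answer both by studying the optimal value of the training problem in place of its minimizer. \textbf{Our main contributions} are:
\begin{itemize}
\item \textbf{One probabilistic estimate:} We exchange the samples, one at a time, for a fixed multiple of the population covariance. The mean square error obeys a linear recursion. This one recursion replaces three usual steps: concentration of the resolvent, computation of its mean, and stability of the self-consistent equation.
\item \textbf{The errors as slopes:} The generalization and training errors are directional derivatives of the optimal value, and $1-\df_2/n$ is the derivative of an explicit change of variable. We need no equivalent for two resolvents, no bound on the largest sample eigenvalue, no union bound and no complex analysis.
\item \textbf{The spectrum:} With a complex penalty, the same recursion gives the deterministic equivalent for the resolvent of the predictor.
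\end{itemize}
The whole proof of the main theorem consists of Appendices~\ref{app:prelim} and~\ref{app:gen}. Its tools are the Sherman--Morrison formula, the Cauchy--Schwarz inequality and Taylor's formula.

\paragraph{Further Related Works:} Resolvent methods for sample covariance matrices go back to \citet{MP}, and \citet{Yaskov} gave a short proof of the isotropic limit law. Anisotropic equivalents are usually proved by treating the fluctuations and the mean separately \citep{LC,MS}. Recently, \citet{SD} obtained one- and two-resolvent equivalents under four moments, from which the risk formula could also be derived. Their bounds are sharper than ours. Their proof combines fluctuation and bias estimates for the Stieltjes transform with averaging lemmas for leave-one-out quadratic forms.

The closest precedent for our argument is \citet[Section 7 of the arXiv version]{CM}, and the interpolation we use is a variant of theirs. They add samples one at a time while lowering a multiple of the covariance, by an adaptive rule that makes the resolvent nearly a martingale. This gives dimension-free bounds under sub-Gaussian-type assumptions. We lower the multiple by the same deterministic amount at every step and absorb the resulting drift in the recursion. Such arguments are related to the replacement method of \citet{Lindeberg} and to characteristic flows \citep{vSW,MM}.

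Computing a ridge risk by differentiating a perturbed resolvent is also an established idea \citep{DW,HMRT,CM}. So is passing from concave functions to their slopes \citep{Griffiths}. Here we apply these ideas to the masked objective itself. We parametrize the perturbation from the population side, so that no perturbed fixed-point equation has to be solved. The closed form of $\hat A$ appears in \citet{Steck} and in \citet{WGLL}.

\paragraph{Notation:} Samples are indexed by $i,j\in[n]$ and coordinates by $k,l\in[d]$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\diag(M)$ for the diagonal part of $M$. Symmetric means $M^\top=M$, also for complex matrices. Expectation conditional on the first $j$ samples is denoted $\EE_j$.

\section{Setting}

Let $X=Z\Sigma^{1/2}\in\RR^{n\times d}$ have rows $x_1^\top,\dots,x_n^\top$, and put $\hS=X^\top X/n$. The matrix $\Sigma\succeq0$ is deterministic. The entries of $Z$ are independent with mean $0$ and variance $1$, and need not have the same law. Throughout, we assume that for a constant $K$,
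\begin{equation}\label{eq:assumption}
d/n\le K,\qquad \|\Sigma\|\le K,\qquad \EE Z_{ik}^4\le K .
\end{equation}
This covers the setting of \citet{WGLL}, where $n/d\to\alpha\in(0,\infty)$ and the moments of order $4+\varepsilon$ are bounded.

Fix $\lambda>0$. The SSR matrix is $\hat A=[\hat a_1,\dots,\hat a_d]$, where
\begin{equation}\label{eq:ssr}
\hat a_k=\argmin_{a\in\RR^d,\ a_k=0}\ \frac1n\|Xe_k-Xa\|^2+\lambda\|a\|^2 .
\end{equation}
Let $\hat U=I-\hat A$ and let $x$ be a fresh sample. The generalization and training errors are
\begin{align}
L(\hat A)&=\frac1d\,\EE_x\|x-\hat A^\top x\|^2=\frac1d\Tr(\hat U^\top\Sigma\hat U),\label{eq:gen}\\
\hat L_n(\hat A)&=\frac1{nd}\|X-X\hat A\|_F^2=\frac1d\Tr(\hat U^\top\hS\hat U).\label{eq:train}
\end{align}

For $p=1,2$, let $\df_p(\kappa)=\Tr[\Sigma^p(\Sigma+\kappa I)^{-p}]$. The effective penalty $\kappa$ is the positive solution of
\begin{equation}\label{eq:kappa}
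\kappa=\lambda+\frac\kappa n\,\df_1(\kappa).
\end{equation}
It exists and is unique because $\lambda/\kappa+\df_1(\kappa)/n$ decreases strictly from $\infty$ to $0$. Since $\kappa\,\df_1(\kappa)\le\Tr\Sigma$, we have $\lambda\le\kappa\le\lambda+K^2$. From now on $\df_p=\df_p(\kappa)$, and
\[
R=(\Sigma+\kappa I)^{-1},\qquad \bar D=[\diag(R)]^{-1},\qquad s_\star=\lambda/\kappa,\qquad D=s_\star\bar D .
\]
Constants $C$, including those implicit in $O(\cdot)$, may change from line to line. They depend only on $K$ and $\lambda$, and on the parameters $c,\varepsilon,z$ where these appear.

\section{Main Results}

Everything rests on two lemmas. The first is deterministic and concerns the optimal value of the masked problem. For $M\succ0$, define
\begin{equation}\label{eq:Phi}
\Phi(M)=\min_{\diag(U)=I}\ \frac1d\Tr(U^\top MU).
\end{equation}

\begin{lemma}[Optimal value]\label{lem:value}
The unique minimizer in \eqref{eq:Phi} is $U(M)=M^{-1}[\diag(M^{-1})]^{-1}$, and
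\[
\Phi(M)=\frac1d\sum_{k=1}^d\frac1{(M^{-1})_{kk}},\qquad \frac1{(M^{-1})_{kk}}\le M_{kk}.
\]
Moreover, $\hat U=U(\hS+\lambda I)$.
\end{lemma}

Let $T$ be symmetric and $M+tT\succ0$. Using $U(M)$ as a competitor for $M+tT$ gives
\begin{equation}\label{eq:tangent}
\Phi(M+tT)\le\Phi(M)+\frac td\Tr\big(U(M)^\top T\,U(M)\big).
\end{equation}
As $\Phi$ is smooth and equality holds at $t=0$, the right side is the tangent line of the left side. At $M=\hS+\lambda I$, its slope is $L(\hat A)$ for $T=\Sigma$ and $\hat L_n(\hat A)$ for $T=\hS$.

The second lemma lets us replace $\hS$ by a multiple of $\Sigma$.

\begin{lemma}[Replacement]\label{lem:replace}
Let $B$ be a deterministic symmetric matrix with $cI\preceq B\preceq c^{-1}I$, where $c>0$. Suppose that $m>0$ satisfies
\begin{equation}\label{eq:match}
\frac1m=1+\frac1n\Tr\big[\Sigma(B+m\Sigma)^{-1}\big].
\end{equation}
Then, for every deterministic unit vector $v\in\RR^d$,
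\begin{equation}\label{eq:replace}
\EE\,\big|v^\top\big[(B+\hS)^{-1}-(B+m\Sigma)^{-1}\big]v\big|^2\le C/n .
\end{equation}
Consequently,
\begin{equation}\label{eq:values}
\EE\,\big|\Phi(B+\hS)-\Phi(B+m\Sigma)\big|\le Cn^{-1/2}.
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\subsection{The Generalization and Training Errors}

The main theorem is the following quantitative form of Theorem 1 of \citet{WGLL}.

\begin{theorem}[Generalization error]\label{thm:gen}
Assume \eqref{eq:assumption} and let $L_1=\frac1d\Tr(\bar D^2R\Sigma R)$. For $n\ge C$,
\[
\EE\,\Big|L(\hat A)-L_1\Big(1+\frac{\df_2}{n-\df_2}\Big)\Big|\le Cn^{-1/4}.
\]
In particular, the difference tends to $0$ in probability as $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.
\end{theorem}

The proof is in Appendix~\ref{app:gen}, and its idea is as follows. If we prescribe the sum $B+m\Sigma=\lambda I+s\Sigma$, then \eqref{eq:match} is simply a formula for $m$. Lemma~\ref{lem:replace} then says that
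\[
\Phi\big(\hS+\lambda I+t(s)\Sigma\big)\approx\Phi(\lambda I+s\Sigma)
\]
for an explicit function $t$, which vanishes at $s_\star$ with slope $1-\df_2/n$. The derivatives of the two sides at $s_\star$ are $(1-\df_2/n)L(\hat A)$ and $L_1$. Inequality \eqref{eq:tangent} forces them to be close.

\begin{remark}
The covariance may be singular, and its spectrum need not converge. Independence within a row is used only for the variance bound \eqref{eq:quad}. The simplicity has a quantitative cost: we make no claim that the rate is sharp, and our constants are exponential in a power of $1/\lambda$.
\end{remark}

Perturbing in the direction $\hS$ gives the training error, as shown in Appendix~\ref{app:train}.

\begin{theorem}[Training error]\label{thm:train}
Assume \eqref{eq:assumption}. For $n\ge C$,
\[
\EE\,\Big|\hat L_n(\hat A)-\frac{\lambda^2}{\kappa^2}\,\frac{L_1}{1-\df_2/n}\Big|\le Cn^{-1/4}.
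\]
\end{theorem}

\begin{remark}\label{rem:normalization}
The ratio $\lambda^2/\kappa^2$ between the two errors is the one familiar from generalized cross-validation \citep{HMRT,MS}. The identities $R-\kappa R^2=R^2\Sigma$, $\kappa\Tr(R^2\Sigma)=\df_1-\df_2$ and $n-\df_1=ns_\star$ give
\[
\frac{\lambda^2}{\kappa^2}\,\frac{L_1}{1-\df_2/n}
=\frac{\kappa}{\lambda d}\Tr(D^2R)-\frac{\kappa^2}{\lambda d}\Tr(D^2R^2)-\frac{\kappa^2\Tr(D^2R^2\Sigma)\Tr(R^2\Sigma)}{\lambda d\,(n-\df_2)} .
\]
This is the expression in Theorem 2 of \citet{WGLL}. That paper uses one symbol for our $\bar D$ (in its Theorem 1) and our $D$ (in its Theorem 3). Its training formula has to be read with $D$; see Section~\ref{sec:case}.
\end{remark}

\subsection{Asymptotic Spectrum of the SSR Matrix}

Let $Q=(\hS+\lambda I)^{-1}$ and $\Lambda=[\diag(Q)]^{-1}$. By Lemma~\ref{lem:value}, $\hat A=I-Q\Lambda$ is similar to the symmetric matrix $I-\Lambda^{1/2}Q\Lambda^{1/2}$. Its spectrum is therefore encoded by
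\[
G(z)=(\Lambda^{1/2}Q\Lambda^{1/2}-zI)^{-1}.
\]
The next statement is Theorem 3 of \citet{WGLL}, whose parameter $\tilde m$ equals $1/\kappa$. We make the branch of the solution and the class of test matrices explicit.

\begin{theorem}[Spectrum]\label{thm:spec}
Assume \eqref{eq:assumption} and $\EE|Z_{ik}|^{4+\varepsilon}\le K$ for some $\varepsilon>0$. Fix $z$ with $\im z>0$. The equation
\begin{equation}\label{eq:chi}
\chi=\frac1n\Tr\Big[\Sigma\Big(\frac Dz-\lambda I-\frac{\Sigma}{1-\chi}\Big)^{-1}\Big]
\end{equation}
has exactly one solution $\chi\ne1$ with $\im\chi\ge0$. Set
\[
\mathcal G(z)=\Big[D^{1/2}\Big(\frac{\Sigma}{1-\chi}+\lambda I\Big)^{-1}D^{1/2}-zI\Big]^{-1}.
\]
Then $\Tr[\Theta(G(z)-\mathcal G(z))]\to0$ in probability as $n\to\infty$, for any deterministic matrices $\Theta$ of bounded nuclear norm.
\end{theorem}

Taking $\Theta=I/d$ gives the Stieltjes transform, and taking $\Theta$ of rank one gives bilinear forms. The proof is in Appendix~\ref{app:spec}. It uses two further classical facts, Brouwer's fixed-point theorem and Burkholder's inequality.

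\section{Case Study: Isotropic Data}\label{sec:case}

Let $\Sigma=I$ and $n/d=\alpha$. Then $\Phi(\lambda I+s\Sigma)=\lambda+s$, whose slope is $L_1=1$. Theorems~\ref{thm:gen} and~\ref{thm:train} give
\[
L(\hat A)\to\ell:=\Big(1-\frac1{\alpha(1+\kappa)^2}\Big)^{-1}>1,\qquad \hat L_n(\hat A)\to s_\star^2\,\ell .
\]
For $\alpha>1$ and $\lambda\to0$, these limits tend to the least-squares values $\alpha/(\alpha-1)$ and $1-1/\alpha$.

This example also settles the normalization in Remark~\ref{rem:normalization}. With $\bar D$ in place of $D$, the three-term expression would equal $\ell>1$. But $a=0$ is feasible in \eqref{eq:ssr}, so $\hat L_n(\hat A)\le\frac1d\Tr\hS\to1$.

\section{Conclusion}

The risk formula for masked self-supervised regression follows from a comparison of two optimal values and the chain rule. The comparison needs one recursion, whose only probabilistic input is the variance of a quadratic form. Changing the direction of the perturbation gives the training error, and making the penalty complex gives the spectrum.

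\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:value}}

Problem \eqref{eq:Phi} separates over the columns of $U$. If $u_k=1$, the Cauchy--Schwarz inequality gives
\[
1=(e_k^\top u)^2\le(M^{-1})_{kk}\;u^\top Mu,
\]
with equality exactly when $u=M^{-1}e_k/(M^{-1})_{kk}$. This identifies the minimizer and the minimum. Taking $u=e_k$ gives $1/(M^{-1})_{kk}\le M_{kk}$. Finally, with $u=e_k-a$, the objective in \eqref{eq:ssr} equals $u^\top(\hS+\lambda I)u-\lambda$. \qed

\subsection{Concentration -- Proof of Lemma~\ref{lem:replace}}\label{app:replace}

For a row $\zeta$ of $Z$ and a deterministic symmetric matrix $W$, the terms of
\[
\zeta^\top W\zeta-\Tr W=\sum_kW_{kk}(\zeta_k^2-1)+2\sum_{k<l}W_{kl}\zeta_k\zeta_l
\]
are centered and uncorrelated. Take $W=\Sigma^{1/2}H\Sigma^{1/2}$. For every sample $x$, and every deterministic symmetric $H$ and vector $a$, real or complex, we get
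\begin{equation}\label{eq:quad}
\EE|x^\top Hx-\Tr(\Sigma H)|^2\le C\|H\|_F^2,\qquad \EE|a^\top x|^4\le C\|a\|^4 .
\end{equation}
The second bound follows from the first with $H=aa^\top$.

\paragraph{The interpolation.} For $0\le j\le n$, let
\[
Q_j=\Big(B+\frac1n\sum_{i\le j}x_ix_i^\top+\frac{n-j}n\,m\Sigma\Big)^{-1},\qquad
\tau_j=\frac1n\Tr(\Sigma Q_j),\qquad
\delta_j=\sup_v\EE|v^\top(Q_j-Q_0)v|^2,
\]
where $v$ runs over real unit vectors. Hypothesis \eqref{eq:match} reads $1/m=1+\tau_0$, and our goal \eqref{eq:replace} is $\delta_n\le C/n$. Expanding the trace in an eigenbasis of $\Sigma$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:trace}
\EE|\tau_j-\tau_0|^2\le\Big(\frac{\Tr\Sigma}n\Big)^2\delta_j\le C\delta_j .
\end{equation}

\paragraph{One step.} Fix $j\in[n]$ and $v$, and put
\[
H=\Big(B+\frac1n\sum_{i<j}x_ix_i^\top+\frac{n-j}n\,m\Sigma\Big)^{-1},\qquad q=\frac1n\,x_j^\top Hx_j,\qquad w=(v^\top Hx_j)^2 .
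\]
The matrix $H$ depends only on $x_1,\dots,x_{j-1}$. Since $B\succeq cI$, $0<m\le1$ and $q\ge0$,
\begin{equation}\label{eq:apriori}
\|H\|,\quad\|Q_{j-1}\|,\quad|m|,\quad|1+q|^{-1}\ \le\ C .
\end{equation}
Adding $x_jx_j^\top/n$ to $H^{-1}$ produces $Q_j^{-1}$, and adding $m\Sigma/n$ produces $Q_{j-1}^{-1}$. By the Sherman--Morrison formula, and by two uses of the identity $Q_{j-1}=H-\frac mnH\Sigma Q_{j-1}$,
\[
Q_j=H-\frac1n\,\frac{Hx_jx_j^\top H}{1+q},\qquad Q_{j-1}=H-\frac mnH\Sigma H+O(n^{-2}),
\]
where the remainder is bounded deterministically in operator norm. Now $v^\top H\Sigma Hv=\EE_{j-1}w$, and $m(1+\tau_0)=1$. Hence the increment $\xi_j=v^\top(Q_j-Q_{j-1})v$ satisfies
\begin{equation}\label{eq:increment}
n\xi_j+O(n^{-1})=m\,\EE_{j-1}w-\frac w{1+q}=m(\EE_{j-1}w-w)+\frac{m(q-\tau_0)\,w}{1+q}.
\end{equation}
By \eqref{eq:quad}, $\EE_{j-1}|w|^2\le C$. Also, $q$ has conditional mean $\frac1n\Tr(\Sigma H)=\tau_{j-1}+O(n^{-1})$ and conditional variance at most $C\|H\|_F^2/n^2\le C/n$. We bound the size of $\xi_j$ by the middle expression in \eqref{eq:increment}, and its conditional mean by the last expression and Cauchy--Schwarz:
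\begin{equation}\label{eq:step}
\EE|\xi_j|^2\le\frac C{n^2},\qquad |\EE_{j-1}\xi_j|\le\frac Cn\big(|\tau_{j-1}-\tau_0|+n^{-1/2}\big).
\end{equation}

\paragraph{The recursion.} Expand $\EE|v^\top(Q_{j-1}-Q_0)v+\xi_j|^2$. In the cross term, $\xi_j$ may be replaced by $\EE_{j-1}\xi_j$. By \eqref{eq:step}, \eqref{eq:trace} and Cauchy--Schwarz,
\[
\delta_j\le\delta_{j-1}+\frac Cn\sqrt{\delta_{j-1}}\Big(\sqrt{\delta_{j-1}}+n^{-1/2}\Big)+\frac C{n^2}
\le\delta_{j-1}+\frac Cn\Big(\delta_{j-1}+\frac1n\Big).
\]
Thus $\delta_j+1/n$ grows by a factor of at most $1+C/n$ at each step. Since $\delta_0=0$, we get $\delta_n\le e^C/n$, which proves \eqref{eq:replace}.

To deduce \eqref{eq:values}, note that by Lemma~\ref{lem:value},
\[
\Big|\frac1{(Q_n)_{kk}}-\frac1{(Q_0)_{kk}}\Big|\le(B+\hS)_{kk}\,(B+m\Sigma)_{kk}\,\big|(Q_n-Q_0)_{kk}\big| .
\]
We have $\EE(\hS_{kk})^2\le C$ by \eqref{eq:quad}. So Cauchy--Schwarz bounds the mean of the right side by $Cn^{-1/2}$, and we average over $k$. \qed

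\section{Asymptotic Limits for the Generalization and Training Errors}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

For $s\in[0,2]$, define the deterministic functions
\[
g(s)=\Phi(\lambda I+s\Sigma),\qquad \tau(s)=\frac1n\Tr\big[\Sigma(\lambda I+s\Sigma)^{-1}\big],\qquad t(s)=s-\frac1{1+\tau(s)} .
\]
Their first two derivatives are bounded by $C$. Indeed, $(\lambda I+s\Sigma)^{-1}$ and its first two derivatives have bounded norm, its diagonal entries are at least $1/(\lambda+2K)$, and $\tau\ge0$.

At $s_\star=\lambda/\kappa\in[1/C,1]$ we have $(\lambda I+s_\star\Sigma)^{-1}=R/s_\star$. Therefore
\[
s_\star\tau(s_\star)=\df_1/n,\qquad s_\star^2\tau'(s_\star)=-\df_2/n,\qquad U(\lambda I+s_\star\Sigma)=R\bar D .
\]
Equation \eqref{eq:kappa} says that $s_\star=1-\df_1/n$, so $1+\tau(s_\star)=1/s_\star$. Using $\df_2\le\df_1$ and the slope in \eqref{eq:tangent}, we obtain
\begin{equation}\label{eq:slopes}
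t(s_\star)=0,\qquad t'(s_\star)=1-\frac{\df_2}n\ge s_\star,\qquad g'(s_\star)=\frac1d\Tr(\bar DR\Sigma R\bar D)=L_1 .
\end{equation}

Let $F(y)=\Phi(\hS+\lambda I+y\Sigma)$. The pair $B=\lambda I+t(s)\Sigma$, $m=1/(1+\tau(s))$ has $B+m\Sigma=\lambda I+s\Sigma$, so it satisfies \eqref{eq:match} by construction. For $|s-s_\star|\le1/C$ we also have $\frac\lambda2I\preceq B\preceq2\lambda I$. For these $s$, Lemma~\ref{lem:replace} gives
\begin{equation}\label{eq:curve}
\EE\,|F(t(s))-g(s)|\le Cn^{-1/2}.
\end{equation}

Put $h=n^{-1/4}$ and $t_\pm=t(s_\star\pm h)=\pm h\,t'(s_\star)+O(h^2)$. For $n\ge C$, we have $\pm t_\pm\ge h/C$. By \eqref{eq:tangent}, $F(y)\le F(0)+yL(\hat A)$, so
\[
\frac{F(t_+)-F(0)}{t_+}\ \le\ L(\hat A)\ \le\ \frac{F(t_-)-F(0)}{t_-}.
\]
Apply \eqref{eq:curve} at $s_\star$ and $s_\star\pm h$. Up to errors of mean absolute value at most $Cn^{-1/2}/h=Ch$, the two outer quotients equal
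\[
\frac{g(s_\star\pm h)-g(s_\star)}{t_\pm}=\frac{g'(s_\star)}{t'(s_\star)}+O(h).
\]
Hence $\EE|L(\hat A)-g'(s_\star)/t'(s_\star)|\le Ch$. By \eqref{eq:slopes}, the ratio is $L_1/(1-\df_2/n)$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:train}}\label{app:train}

Keep $g$ and $\tau$, and now put
\[
F(y)=\Phi(\hS+\lambda I+y\hS),\qquad r(s)=\Big(\frac1s-\tau(s)\Big)^{-1},\qquad t(s)=r(s)-1 .
\]
Then $t(s_\star)=0$ and $t'(s_\star)=(1-\df_2/n)/s_\star^2\ge1$. For $|s-s_\star|\le1/C$, the function $r$ takes values in $[\frac12,2]$ and has bounded first and second derivatives.

The pair $B=\lambda I/r$, $m=s/r$ satisfies \eqref{eq:match}, because $r/s=1+r\tau$. Since $\Phi(rM)=r\Phi(M)$, multiplying \eqref{eq:values} by $r$ gives \eqref{eq:curve} for the new $F$ and $t$. By \eqref{eq:tangent}, $F(y)\le F(0)+y\hat L_n(\hat A)$. The last paragraph of Appendix~\ref{app:gen} therefore applies to $\hat L_n(\hat A)$, with $g'(s_\star)/t'(s_\star)=s_\star^2L_1/(1-\df_2/n)$. \qed

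\section{The Spectrum of the SSR Matrix -- Proof of Theorem~\ref{thm:spec}}\label{app:spec}

Since $D=[\diag((\lambda I+s_\star\Sigma)^{-1})]^{-1}$, we have $\lambda I\preceq D\preceq(\lambda+K)I$. Put $B=\lambda I-D/z$ and $m=1/(1-\chi)$. Then \eqref{eq:chi} becomes \eqref{eq:match}, and $\im\chi\ge0$ becomes $\im m\ge0$.

\subsection{The self-consistent equation}

Let $\Gamma=\{a-b/z:a,b\ge0\}$. This is a closed convex cone in the upper half-plane, with opening angle $\phi=\arg(-1/z)<\pi$. Put $\rho=\cos(\phi/2)>0$. Projecting on the bisector shows that $|a+\gamma|\ge\rho a$ for $a\ge0$ and $\gamma\in\Gamma$.

Consider a matrix $M=\lambda I+W_1-W_2/z$ with real $W_1,W_2\succeq0$. For $u\in\CC^d$ we have $u^*Mu\in\lambda\|u\|^2+\Gamma$. It follows that $M$ is invertible and
\begin{equation}\label{eq:cone}
\|M^{-1}\|\le\frac1{\rho\lambda},\qquad \overline{y^\top M^{-1}y}\in\Gamma\quad\text{for all }y\in\RR^d ,
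\end{equation}
where the second claim comes from taking $u=M^{-1}y$.

\paragraph{Existence.} For $m\in\Gamma$, the matrix $B+m\Sigma$ has this form. By \eqref{eq:cone}, the continuous map
\[
m\mapsto\Big(1+\frac1n\Tr\big[\Sigma(B+m\Sigma)^{-1}\big]\Big)^{-1}
\]
sends the compact convex set $\Gamma\cap\{|m|\le1/\rho\}$ into itself. By Brouwer's theorem it has a fixed point there, which is necessarily nonzero.

\paragraph{Uniqueness.} We use the classical argument \citep[cf.][]{SB}. If $\Sigma=0$, then $m=1$. Otherwise, take any solution with $\im m\ge0$, and put $P=(B+m\Sigma)^{-1}$ and $N=m\Sigma^{1/2}P\Sigma^{1/2}$. Since $\im B\succ0$, the imaginary part of \eqref{eq:match} gives
\[
(n-\|N\|_F^2)\im m=|m|^2\Tr\big[\Sigma P(\im B)P^*\big]>0 .
\]
Thus $\|N\|_F^2<n$. Subtracting the equations of two distinct solutions gives $\Tr(N_1N_2)=n$, which contradicts the Cauchy--Schwarz inequality.

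\subsection{The resolvent with a deterministic diagonal}

The proof of \eqref{eq:replace} used the positivity of $B$ and $m$ only for invertibility and for \eqref{eq:apriori}. All its other steps hold as written for complex symmetric matrices. For the present pair $(B,m)$, the matrices inverted in that proof have the form covered by \eqref{eq:cone}. In addition $|m|\le1/\rho$, and $\bar q\in\Gamma$ gives $|1+q|\ge\rho$. So \eqref{eq:apriori} holds, and with it \eqref{eq:replace}, for the symmetric matrix
\[
\Delta=(B+\hS)^{-1}-(B+m\Sigma)^{-1}.
\]
By polarization and linearity, $\EE|a^\top\Delta b|^2\le C/n$ for all deterministic unit vectors $a,b\in\CC^d$.

Let $G_D=(D^{1/2}QD^{1/2}-zI)^{-1}$. We use the identity
\[
(Y^{-1}-zI)^{-1}=-z^{-1}I-z^{-2}(Y-z^{-1}I)^{-1},
\]
which plays the role of the linearization in \citet{WGLL}. Apply it to $Y=D^{-1/2}MD^{-1/2}$, first with $M=\lambda I+\hS$ and then with $M=\lambda I+m\Sigma$. All the inverses exist by \eqref{eq:cone}. Subtracting gives
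\[
G_D-\mathcal G(z)=-z^{-2}D^{1/2}\Delta D^{1/2}.
\]
Expanding $\Theta$ in its singular vectors, and writing $\|\Theta\|_*$ for its nuclear norm, we conclude that
\begin{equation}\label{eq:GD}
\EE\,\big|\Tr[\Theta(G_D-\mathcal G(z))]\big|\le C\|\Theta\|_*\,n^{-1/2}.
\end{equation}

\subsection{The random diagonal}

It remains to show that $\|G(z)-G_D\|\to0$ in probability. Only this step uses more than four moments. We need the following form of Burkholder's inequality \citep{Burkholder}: for $p\ge2$ and real martingale differences $\eta_j$,
\begin{equation}\label{eq:burkholder}
\Big\|\sum_j\eta_j\Big\|_{L^p}^2\le C_p\sum_j\|\eta_j\|_{L^p}^2 .
\end{equation}

Return to Appendix~\ref{app:replace} with the real pair $(B,m)=(\lambda I,s_\star)$, which satisfies \eqref{eq:match} by \eqref{eq:kappa}. For $v=e_k$,
\[
Q_{kk}-\frac1{D_{kk}}=\sum_{j=1}^n\EE_{j-1}\xi_j+\sum_{j=1}^n(\xi_j-\EE_{j-1}\xi_j).
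\]
By \eqref{eq:step}, the first sum is bounded in absolute value by $\frac Cn\sum_j(|\tau_{j-1}-\tau_0|+n^{-1/2})$. This bound does not depend on $k$. Its mean is $O(n^{-1/2})$ by \eqref{eq:trace}, since the recursion gives $\delta_j\le C/n$ for every $j$.

For the second sum, let $p=2+\varepsilon/2$. Applying \eqref{eq:burkholder} with exponent $2p$ to a linear form in the entries of one row gives $\EE|a^\top x_j|^{2p}\le C\|a\|^{2p}$. By \eqref{eq:increment}, it follows that $\|\xi_j\|_{L^p}\le C/n$. Applying \eqref{eq:burkholder} again, the second sum has $p$th absolute moment at most $Cn^{-p/2}$. Since $d\,n^{-p/2}\to0$, Markov's inequality and a union bound show that
\[
\max_k\big|Q_{kk}-1/D_{kk}\big|\to0\quad\text{in probability.}
\]
The numbers $D_{kk}$ lie in $[\lambda,\lambda+K]$, so $\|\Lambda^{1/2}-D^{1/2}\|\to0$ in probability as well. As $\|Q\|\le1/\lambda$, the resolvent identity gives
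\[
\|G(z)-G_D\|\le(\im z)^{-2}\,\big\|\Lambda^{1/2}Q\Lambda^{1/2}-D^{1/2}QD^{1/2}\big\|\to0
\]
in probability. Together with \eqref{eq:GD}, this proves Theorem~\ref{thm:spec}. \qed

\end{document}
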